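# Jensen-Bregman Metrics, Kernels and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The square root of a Jensen-Bregman (JB) divergence can be a metric without being a Hilbert space distance. We show that the triangle inequality nevertheless forces approximate Hilbertian structure, to a degree governed by the dimension. For every JB metric on a convex subset of $\mathbb R^d$ and any $n$ points, each fixed power $\theta<1$ of the divergence is within a factor $d^{O(1)}2^{O(\log^* n)}$ of a squared kernel distance. On average, the divergence itself is within a factor $d^{O(1)}$. A polynomial loss is necessary in both statements. Without a bound on the dimension, JB metrics are universal: the fourth root of every finite metric is exactly the JB divergence of a smooth convex function that satisfies the triangle inequality on its whole domain. We also prove a Jung-type theorem with the sharp exponent $\log_2 3$, and apply it to Bregman clustering.

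## 1 Introduction

Bregman divergences [4] are natural losses for clustering and search, but they lack the symmetry and triangle inequality on which many algorithms rely. Acharyya, Banerjee and Boley [1] proposed working with the Jensen-Bregman divergence

$$\Delta_\phi(x,y)=\tfrac12\phi(x)+\tfrac12\phi(y)-\phi\left(\tfrac{x+y}2\right)$$

for those convex $\phi$ that make $\sqrt{\Delta_\phi}$ a metric. We call such a $\phi$ a *metric generator*. Chen, Chen and Rao [7] had characterized the univariate ones.

Lemma 2 of [1] asserts that every JB metric is a Hilbert space distance, so that kernel methods apply to all of them. That implication is false. Its proof applies Schoenberg's theorem to an arbitrary metric, and Sra [16] showed that $-\log\det$ is a metric generator with no isometric Hilbert embedding. The quantum Jensen-Shannon divergence is another counterexample [17, 20]. These results concern exact embeddings of particular divergences. They leave open whether the triangle inequality forces a JB divergence to be *approximately* a squared kernel distance, and we know of no earlier bound for the whole multivariate class.

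Our first answer is positive. For any metric generator in dimension $d$, any $n$ points and any $0<\theta<1$, we construct a squared kernel distance $D$ with

$$\Delta_\phi^\theta\le D\le\frac{\Lambda^\theta}{1-\theta}\,\Delta_\phi^\theta,\qquad \Lambda=O\big(d^{4.59}\,16^{\log^* n}\big).$$

Here $\log^*$ is the iterated logarithm. The bound involves no condition number of $\phi$ and no aspect ratio of the data. For a general squared metric the corresponding factor can be of order $(\log n)^{2\theta}$ [11]. If only the average divergence has to be preserved, we can take $\theta=1$ and lose $O(d^{3.59})$, independently of $n$. This is a JB counterpart of Naor's average John theorem for norms [14].

Our second answer is that the dimension cannot be removed. A loss of $\Omega(d^{1.58})$ occurs even on average. Moreover, every finite metric $\delta$ can be written as $\delta^{1/4}=\Delta_\phi$ for a smooth metric generator, in a dimension that depends only on the aspect ratio of $\delta$. In the terminology of [2], JB metrics are snowflake universal.

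Section 2 collects background. Section 3 proves the embedding theorems, and Section 4 proves universality and the lower bounds. Section 5 gives an application to clustering, and Section 6 lists what remains open.

## 2 Background

**2.1 Bregman Information.** As in [1], $\phi$ is of Legendre type on an open convex set $\Theta\subseteq\mathbb R^d$: it is strictly convex and differentiable, and its gradient blows up at the boundary. Section 3 uses only convexity and the triangle inequality. We write

$$d_\phi(x,y)=\phi(x)-\phi(y)-\langle x-y,\nabla\phi(y)\rangle,\qquad \rho=\sqrt{\Delta_\phi},\qquad p=\log_23 .$$

For a finitely supported probability measure $\mu$ with mean $\bar\mu$, the Bregman information [4] is $I(\mu)=\int\phi\,d\mu-\phi(\bar\mu)\ge0$. It satisfies

$$I\left(\tfrac{\mu+\nu}2\right)=\tfrac12I(\mu)+\tfrac12I(\nu)+\Delta_\phi(\bar\mu,\bar\nu),\tag{2.1}$$

$$\int\Delta_\phi(x,\bar\mu)\,d\mu(x)\le\tfrac12I(\mu).\tag{2.2}$$

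The first follows from the definitions. The second is Jensen's inequality for $x\mapsto\phi((x+\bar\mu)/2)$, and it is strict unless $\mu$ is a point mass.

**2.2 Kernel Distances.** A *squared kernel distance* is a function $\|\Phi(x)-\Phi(y)\|^2$, where $\Phi$ takes values in a Hilbert space. By Schoenberg's theorem [15], a symmetric $D$ with zero diagonal has this form iff $\sum c_ic_jD(x_i,x_j)\le0$ whenever $\sum c_i=0$.

One example is the squared Hellinger distance $h^2(\pi,\pi')=\sum_z(\sqrt{\pi(z)}-\sqrt{\pi'(z)})^2$. We use two standard facts about it.

(H1) For two sampling procedures that run in stages, $h^2$ between the outputs is at most the sum over stages of the largest conditional $h^2$. The maximum is over histories possible under both procedures. This follows from $h^2=2-2\sum\sqrt{\pi\pi'}$ and Cauchy-Schwarz.

(H2) If $\pi\propto v^2$ and $\pi'\propto v'^2$ for nonnegative vectors $v,v'$, then $h(\pi,\pi')\le2\|v-v'\|_2/\|v\|_2$.

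**2.3 Yao-Yao Partitions.**

**Theorem 1 ([19]; [10, Theorem 3 and Proposition 4])** *Let $\mu$ be a finite measure on $\mathbb R^d$ that vanishes on hyperplanes. There are a point $c$ and a partition into $2^d$ cones of equal measure such that every closed half-space containing $c$ contains one of the cones.*

For a measure $\mu$ on a finite set $Y$, this yields a point $c$ and sets $S_1,\dots,S_{2^d}\subseteq Y$ of mass at least $2^{-d}\mu(Y)$, such that every closed half-space containing $c$ contains some $S_i$. To see this, spread each atom over a ball of radius $\varepsilon$, and let $S_i$ consist of the points whose ball meets the $i$th cone. The centers lie in the convex hull of the balls. Now let $\varepsilon\to0$ along a sequence on which the centers converge and the $S_i$ are constant.

## 3 From the Triangle Inequality to Kernels

Throughout this section $\phi$ is a metric generator in dimension $d$.

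**3.1 Convex Hulls.** We first show that taking convex hulls enlarges a set only by a polynomial factor.

**Theorem 2** *Let $S\subset\Theta$ be finite, with $\Delta_\phi\le R$ on all pairs. Then $I(\mu)\le36(d+2)^pR$ for every probability measure $\mu$ on $S$.*

*Proof.* Scale so that $R=1$. Let $M_j$ be the largest information of a uniform measure on $2^j$ points of $S$, with repetitions allowed. If $\mu,\nu$ are two such measures, (2.2) places each mean within $\rho$-distance $\sqrt{M_j/2}$ of a point of $S$. Hence $\rho(\bar\mu,\bar\nu)\le1+\sqrt{2M_j}$, and (2.1) gives

$$M_{j+1}\le M_j+\big(1+\sqrt{2M_j}\big)^2\le\big(\sqrt{3M_j}+1\big)^2 .$$

Since $M_0=0$, we get $M_j\le3^j/(\sqrt3-1)^2\le2\cdot3^j$.

For general $\mu$, Carathéodory's theorem applied to the points $(x,\phi(x))$ lets us assume that $\mu$ has $k\le d+2$ atoms. Choose $j$ with $2k\le2^j<4k$. Repeating each atom $x$ exactly $\lceil2^{j-1}\mu(x)\rceil$ times uses at most $2^j$ points. So some uniform measure $\nu$ on $2^j$ points satisfies $\nu\ge\mu/2$. By (2.1), $I(\mu)\le2I(\nu)\le4(4k)^p=36k^p$. ∎

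Put $\kappa=10(d+2)^{p/2}$. Theorem 2 with $R=4t^2$, together with (2.2), shows that

$$\rho(x,y)\le t\ \text{ for all }y\in S\quad\Longrightarrow\quad\rho(x,z)\le\kappa t\ \text{ for all }z\in\operatorname{conv}S.\tag{3.3}$$

**3.2 Kernels for All Pairs.** We will assign to each data point a random nearby point whose law varies slowly in Hellinger distance. The one-dimensional step adapts the recursion of Beimel, Nissim and Stemmer [6] for private quasi-concave optimization. Applying such a step one coordinate at a time follows [5]. Call a function *quasi-convex* if its sublevel sets are convex, or are intervals when the domain is an ordered set.

**Lemma 1** *For each $N$ there is $W=O(4^{\log^*N})$ with the following property. To each quasi-convex $q:\{1,\dots,N\}\to\mathbb R$ with $\min q=0$ one can assign a distribution $\pi_q$, supported on $\{q\le W\}$, such that*
$$h^2(\pi_q,\pi_{q'})\le43\,\|q-q'\|_\infty^2 .$$

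*Proof.* Write $\varepsilon=\|q-q'\|_\infty$. For $N\le2$, take $W=1$ and $\pi_q\propto(1-q)_+^2$. By (H2), $h^2\le8\varepsilon^2$.

For $N\ge3$, put $m=\lfloor\log_2N\rfloor$ and let $W'$ be the constant for $m+1<N$ elements. For $0\le j\le m$, let $u_j$ be the $2^j$-th smallest value of $q$, and put $u_{m+1}=\infty$. Define

$$\tilde q(j)=\max(u_j-2W',\ 2W'-u_{j+1},\ 0).$$

This function is quasi-convex. Its minimum is zero, because the intervals $[u_j,u_{j+1}]$ cover $[0,\infty)$. It changes by at most $\varepsilon$ when $q$ is replaced by $q'$. We sample in three stages.

1. Draw $j$ from $\pi_{\tilde q}$. Then $u_j\le3W'$ and $u_{j+1}\ge W'$. So the interval $\{q\le3W'\}$ has at least $2^j$ elements, and the interval $\{q<W'\}$ has fewer than $2^{j+1}$.
2. Split $\{1,\dots,N\}$ into consecutive blocks of length $2^j$, the last possibly shorter. Draw a block $B$ with probability proportional to $(W'-\min_Bq)_+^2$. At most three blocks have positive weight, and one has weight $W'^2$.
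3. Draw an endpoint $a$ of $B$ with probability proportional to $(4W'-q(a))_+^2$. The interval $\{q\le3W'\}$ meets $B$ and is at least as long as $B$. It therefore contains an endpoint, whose weight is at least $W'^2$.

The output satisfies $q(a)\le W:=4W'$. By (H2), stages 2 and 3 contribute at most $24\varepsilon^2/W'^2$ and $8\varepsilon^2/W'^2$ in (H1). The recursion has depth $\log^*N+O(1)$, and the total is at most $(8+32\sum_{i\ge0}16^{-i})\varepsilon^2\le43\varepsilon^2$. ∎

We can now state the main embedding theorem.

**Theorem 3** *Let $X\subset\Theta$ have $n$ points. There is $\Lambda\le C\,d^{3+p}\,16^{\log^*n}$, with $C$ absolute, such that:*

*(i) For each $r>0$ there is a positive semidefinite kernel $K_r:X\times X\to[0,1]$ with $K_r\ge1-\Lambda\Delta_\phi/r$, and with $K_r(x,y)=0$ whenever $\Delta_\phi(x,y)>r$.*

*(ii) For each $0<\theta<1$ there is a squared kernel distance $D$ on $X$ with*
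$$\Delta_\phi^\theta\le D\le\frac{\Lambda^\theta}{1-\theta}\,\Delta_\phi^\theta .$$

*Proof.* For $x\in X$ and $z\in\operatorname{conv}X$, define

$$q_x(z)=\min\Big\{\max_{y\in S}\rho(x,y):\ S\subseteq X,\ z\in\operatorname{conv}S\Big\}.$$

The set $\{q_x\le t\}$ is the convex hull of the points of $X$ within distance $t$ of $x$. Thus $q_x$ is quasi-convex and $q_x(x)=0$. We have $\|q_x-q_y\|_\infty\le\rho(x,y)$, and (3.3) gives $\rho(x,z)\le\kappa q_x(z)$.

Fix $s>0$. We choose a random point $z\in\operatorname{conv}X$ one coordinate at a time. Let $E$ be the section of $\operatorname{conv}X$ determined by the first $i-1$ choices. Let $G$ be the set of smallest values of $z_i$ on the nonempty sets $E\cap\operatorname{conv}S$, for $S\subseteq X$. Given $E$, the set $G$ does not depend on $x$, and $|G|\le2^n$. On $G$ put

$$q(a)=\min\{q_x(z)/s:\ z\in E,\ z_i=a\}.$$

This function is quasi-convex. Its minimum equals $\min_Eq_x/s$, because the set of minimizers in $E$ has the form $E\cap\operatorname{conv}S$. Draw $z_i$ by applying Lemma 1 to $q-\min q$. Since $|G|\le 2^n$, we may take $W=O(4^{\log^*n})$.

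Let $\pi_x$ be the law of $z$. Each step raises $\min_Eq_x$ by at most $Ws$, so $\rho(x,z)\le\kappa dWs$. Replacing $x$ by $y$ changes $q-\min q$ by at most $2\rho(x,y)/s$. By (H1),

$$h^2(\pi_x,\pi_y)\le172\,d\,\Delta_\phi(x,y)/s^2 .$$

Choose $s$ so that $r=(2\kappa dWs)^2$, and set $K_r(x,y)=\sum_z\sqrt{\pi_x(z)\pi_y(z)}$. If $\Delta_\phi(x,y)>r$, the two supports are disjoint. Also $1-K_r=h^2/2\le\Lambda\Delta_\phi/r$ with $\Lambda=344\kappa^2d^3W^2$. This proves (i).

For (ii) we combine scales, as in Assouad's embedding [3]. The kernel $K_r$ depends continuously on $r$. Put

$$D=\theta\int_0^\infty(1-K_r)\,r^{\theta-1}\,dr .$$

This is a squared kernel distance, since each $1-K_r$ is one. By (i), $\mathbf 1[r<\Delta_\phi]\le1-K_r\le\min(1,\Lambda\Delta_\phi/r)$, and integrating gives the two bounds. ∎

**3.3 Average Distortion.** On average, neither the power $\theta$ nor the factor depending on $n$ is needed, and a single feature suffices.

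**Theorem 4** *Let $\mu$ be a probability measure with finite support $X\subset\Theta$. There is $F:X\to\mathbb R$ with $(F(x)-F(y))^2\le\Delta_\phi(x,y)$ for all pairs and*
$$\iint\Delta_\phi\,d\mu\,d\mu\le C\,d^{2+p}\iint(F(x)-F(y))^2\,d\mu\,d\mu ,$$
*where $C$ is absolute.*

*Proof.* Assume $|X|\ge2$, and let $\sigma^2$ be the largest variance of a 1-Lipschitz function on $(X,\rho)$. Testing with $\rho(\cdot,A)$ shows that any two sets of mass at least $0.1$ are within distance $10\sigma$. Let $A^+$ be the set of points within $10\sigma$ of $A$. Then $\mu(A)\ge0.1$ implies $\mu(A^+)>0.9$.

We use the standard pruning argument for expanders. Let $B$, possibly empty, be maximal subject to $\mu(B)<0.1$ and $\mu(B^+)\le2\mu(B)$. Put $Y=X\setminus B^+$, so that $\mu(Y)>0.8$. Every nonempty $A\subseteq Y$ with $\mu(A)<0.1$ satisfies $\mu(A^+\cap Y)>2\mu(A)$. Otherwise $\mu((A\cup B)^+)\le2\mu(A\cup B)<0.4$, which forces $\mu(A\cup B)<0.1$ and contradicts maximality.

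Thus a subset of $Y$ of mass at least $2^{-d}/10$ grows to mass $0.1$ within $d$ steps. Any two such subsets are within distance $t=10(2d+1)\sigma$.

Take $c$ and $S_1,\dots,S_{2^d}\subseteq Y$ from Section 2.3. For each $i$, the points of $Y$ farther than $t$ from $S_i$ have mass less than $2^{-d}/10$. So the points $x$ within distance $t$ of every $S_i$ have mass above $0.7$. For such an $x$, pick $y_i\in S_i$ with $\rho(x,y_i)\le t$. Every closed half-space containing $c$ contains some $y_i$. Hence $c\in\operatorname{conv}\{y_i\}$, and (3.3) gives $\rho(x,c)\le\kappa t$.

The function $\rho(\cdot,c)$ has variance at most $\sigma^2$, so by Chebyshev's inequality its mean is at most $\kappa t+2\sigma$. Therefore

$$\iint\Delta_\phi\,d\mu\,d\mu\le4\int\rho(x,c)^2\,d\mu\le4\big((\kappa t+2\sigma)^2+\sigma^2\big)=O(d^{2+p})\,\sigma^2 .$$

Take $F$ attaining $\sigma^2$. ∎

## 4 Universality and Lower Bounds

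To construct a metric generator one must verify the triangle inequality on a whole convex domain. We first reduce this to a finite problem.

**4.1 Generators from Polytopes.** Let $P=\{\ell_1\ge0,\dots,\ell_m\ge0\}$ be a full-dimensional polytope, with one affine function $\ell_j$ for each facet. Faces are nonempty and include $P$. Let $A\vee B$ be the smallest face containing $A$ and $B$, and put $Z_A=\{j:\ell_j|_A=0\}$. Then $Z_{A\vee B}=Z_A\cap Z_B$. For a function $f$ on faces, define

$$\Delta_f(A,B)=f(A\vee B)-\tfrac12f(A)-\tfrac12f(B).$$

Let $b_A$ be the mean of the vertices of $A$, and let $x_A(T)=(1-e^{-T})b_A+e^{-T}b_P$. These are interior points of $P$.

**Theorem 5** *Suppose that $f$ is nondecreasing and $\sqrt{\Delta_f}$ satisfies the triangle inequality. For each $\varepsilon>0$ there is a $C^\infty$ metric generator $\phi$ of Legendre type on $\operatorname{int}P$, tending to infinity at the boundary, such that for all faces $A,B$*
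$$\lim_{T\to\infty}\frac{\Delta_\phi(x_A(T),x_B(T))}{T}=\Delta_f(A,B)+\frac\varepsilon2\,|Z_A\triangle Z_B| .$$

*Proof.* Constants may depend on $P,f,\varepsilon$, but not on the parameter $L$ introduced below.

*Step 1: logarithmic coordinates.* Put $u_j(x)=-\log\ell_j(x)$ and $\lambda(x,y)=\|u(x)-u(y)\|_1$. With $\wedge$ denoting the coordinatewise minimum,

$$u\left(\tfrac{x+y}2\right)=u(x)\wedge u(y)+O(1).$$

For $F:\mathbb R^m\to\mathbb R$, write $\Gamma_F(u,u')=\frac12F(u)+\frac12F(u')-F(u\wedge u')$.

The set function $g(Z)=\max\{f(P)-f(A):Z_A\subseteq Z\}$ is nondecreasing, with $g(\emptyset)=0$ and $g(Z_A)=f(P)-f(A)$. Following Lovász [12], extend it by

$$H(u)=\int_0^\infty g(\{j:u_j>s\})\,ds .$$

On $\mathbb R^m$, the function $H$ is nonnegative, Lipschitz, positively homogeneous and nondecreasing in each coordinate.

Write each $x\in\operatorname{int}P$ as a convex combination $\sum\mu_vv$ of vertices. Put $t_v=\log(\max\mu/\mu_v)\in[0,\infty]$ and $\tilde u_j(x)=\min\{t_v:\ell_j(v)>0\}$. Then $\tilde u(x)=u(x)+O(1)$. For $s\ge0$ we have $\{j:\tilde u_j(x)>s\}=Z_{A_s(x)}$, where $A_s(x)$ is the smallest face containing the vertices with $t_v\le s$. Hence

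$$\Gamma_H(\tilde u(x),\tilde u(y))=\int_0^\infty\Delta_f(A_s(x),A_s(y))\,ds.\tag{4.4}$$

By Minkowski's inequality, this is the square of a pseudometric.

*Step 2: smoothing over many scales.* Let $H_s$ be the convolution of $H$ with a standard mollifier of width $s$. Then $H_s-H=O(s)$, and the derivatives of order $i\geq1$ are $O(s^{1-i})$. Define

$$G=\frac1L\int_1^{e^L}H_s\,\frac{ds}s,\qquad\phi(x)=G(u(x))+\varepsilon\sum_ju_j(x).$$

The function $G$ is smooth, nonnegative, nondecreasing and $O(1)$-Lipschitz. Its derivatives of orders 2, 3 and 4 are $O(1/L)$. We have

$$\Delta_\phi(x,y)=\Gamma_G(u(x),u(y))+\tfrac\varepsilon2\lambda(x,y)+O(1).\tag{4.5}$$

Consider a ball of radius $2r$, where $r\ge1$. Replace $H_s$ by $H$ when $s\le r$, and by its first-order Taylor polynomial at the center when $s>r$. The error on the ball is $O(\min(s,r^2/s))$. So on this ball

$$G=\tau H+\langle w,\cdot\rangle+\text{const}+O(r/L),\tag{4.6}$$

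where $0\le\tau\le1$, $w\ge0$ and $w=O(1)$.

*Step 3: small triangles.* For points $x_1,x_2,x_3$ and reals with $c_1+c_2+c_3=0$, put

$$Q(\psi)=\sum_{i,k}c_ic_k\,\psi\left(\tfrac{x_i+x_k}2\right),\qquad Q_0=\sum_jQ(u_j).$$

We claim that for each $R$ and all sufficiently large $L$, every triple of $\lambda$-diameter at most $R$ satisfies

$$Q(\phi)\ge\tfrac\varepsilon2Q_0\ge0.\tag{4.7}$$

By Schoenberg's theorem, this gives the triangle inequality for such triples.

Use the affine coordinates $\xi_j=\ell_j/\ell_j(x_1)$, in which the triple lies in the box $[e^{-R},e^R]^m$. Let $\nu=\sum c_i\delta_{\xi(x_i)}$. Frullani's integral gives

$$Q(u_j)=\int_0^\infty\Big(\int e^{-s\xi_j}\,d\nu\Big)^2\frac{ds}s\ge0 .$$

Expand $G$ at $u(x_1)$, with $w=\nabla G(u(x_1))\ge0$. This gives $\phi=\sum_j(w_j+\varepsilon)u_j+\psi(\xi)+\text{const}$, where $\|\psi\|_{C^4}=O_R(1/L)$ on the box. It suffices to prove that every smooth $\chi$ on the box satisfies

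$$\Big|\int\chi\,d\nu\Big|=O_R\big(\|\chi\|_{C^2}\sqrt{Q_0}\big).\tag{4.8}$$

Indeed, applying (4.8) in each variable of $\psi((\xi+\xi')/2)$ gives $|Q(\psi)|=O_R(Q_0/L)$, and (4.7) follows.

To prove (4.8), fix $s\in[1,2]$ and pass to the coordinates $\zeta_j=e^{-s\xi_j}$. Since $\nu$ has at most three atoms and total mass zero, up to sign it equals $c(\beta\delta_a+(1-\beta)\delta_b-\delta_e)$ with $c\ge0$ and $\beta\in[0,1]$. Put

$$m_1=c\,\|\beta a+(1-\beta)b-e\|,\qquad m_2=c\,\beta(1-\beta)\|a-b\|^2 .$$

Taylor's theorem gives $|\int\chi\,d\nu|=O_R(\|\chi\|_{C^2})(m_1+m_2)$. Also $m_1=\|\int\zeta\,d\nu\|$ and $m_2\le|\int\|\zeta\|^2d\nu|+O(m_1)$. Therefore

$$\Big|\int\chi\,d\nu\Big|=O_R(\|\chi\|_{C^2})\sum_j\Big(\Big|\int e^{-s\xi_j}d\nu\Big|+\Big|\int e^{-2s\xi_j}d\nu\Big|\Big).$$

Squaring and integrating over $s\in[1,2]$ proves (4.8).

*Step 4: large triangles.* For all large $L$,

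$$\Delta_\phi\ge c\min(\lambda,\lambda^2),\qquad|\Delta_\phi(x,z)-\Delta_\phi(y,z)|\le C\lambda(x,y).\tag{4.9}$$

When $\lambda$ exceeds a fixed constant, the first bound follows from (4.5) and $\Gamma_G\ge0$. Below that constant it follows from (4.7) for two points, which reads $\Delta_\phi(x,y)\ge\frac\varepsilon2\sum_j\log\cosh\frac{u_j(x)-u_j(y)}2$. The second bound holds because $G$ is Lipschitz and $\lambda(\frac{x+z}2,\frac{y+z}2)\le\lambda(x,y)$.

Consider a triple of $\lambda$-diameter $r\ge R$, with shortest side $t=\lambda(x,y)$. Let $\gamma>0$ be a small constant.

Suppose first that $t\le\gamma r$. By (4.9), $\rho(x,z)$ and $\rho(y,z)$ are $\Omega(\sqrt r)$, while $\rho(x,y)=O(\sqrt{\gamma r})$. Moreover,

$$|\rho(x,z)-\rho(y,z)|=O(t/\sqrt r)=O\big(\min(t/\sqrt R,\sqrt{\gamma t})\big).$$

For small $\gamma$ and large $R$ this is at most $\rho(x,y)$, by (4.9). So all three triangle inequalities hold.

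Suppose next that $t>\gamma r$. By (4.4), (4.5) and (4.6), on this triple

$$\Delta_\phi=D+O(1+r/L),\qquad D=\sigma^2+\tfrac\varepsilon2\lambda=O(r).$$

Here $\sigma^2(x,y)=\tau\Gamma_H(\tilde u(x),\tilde u(y))+\frac12\sum_jw_j|u_j(x)-u_j(y)|$ is the square of a pseudometric. For any numbering of the sides, Cauchy-Schwarz gives

$$\big(\sqrt{D_1}+\sqrt{D_2}\big)^2-D_3\ge\varepsilon\sqrt{\lambda_1\lambda_2}\ge\varepsilon\gamma r .$$

Thus $\sqrt D$ satisfies each triangle inequality with slack $\Omega(\gamma\sqrt r)$. This exceeds the error $O(\sqrt{1+r/L})$ when $R$ and $L$ are large.

Choosing $\gamma$, then $R$, then $L$ covers all triples.

*Step 5: the remaining properties.* By (4.9), $\phi$ is strictly convex. It tends to infinity at the boundary, so it is of Legendre type. Finally, $u(x_A(T))=T\mathbf 1_{Z_A}+O(1)$, and $G-H$ is bounded once $L$ is fixed. The stated limit follows from (4.5). ∎

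Now let $V$ be a finite set with at least two elements. Call a function $f$ on its nonempty subsets *admissible* if it is nondecreasing, vanishes on singletons, and satisfies

$$f(A\cup C)-f(B)\le a+c+\sqrt{ac},\qquad a=f(A)-f(B),\quad c=f(C)-f(B),\tag{4.10}$$

whenever $\emptyset\ne B\subseteq A\cap C$.

**Lemma 2** *For each $k\ge1$ there is a polytope with vertex set $V$ and dimension at most $\min(2k,|V|-1)$ with the following property. If $f$ is admissible and is constant on sets of more than $k$ elements, then $f$, evaluated on the vertex sets of faces, satisfies the hypothesis of Theorem 5. Moreover $\Delta_f(v,w)=f(\{v,w\})$.*

*Proof.* Place $V$ on the curve $(t,t^2,\dots,t^{2k})$, and take the convex hull inside its affine span. The polynomial $\prod_{v\in A}(t-t_v)^2$ shows that each set $A$ of at most $k$ vertices is the vertex set of a face. Hence $f(A\vee B)=f(A\cup B)$ for all faces.

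Given faces $A,B,C$, apply (4.10) to $A\cup B$, $C\cup B$ and $B$. Since $a\le2\Delta_f(A,B)$ and $c\le2\Delta_f(B,C)$,

$$\Delta_f(A,C)\le\Delta_f(A,B)+\Delta_f(B,C)+\sqrt{ac}\le\Big(\sqrt{\Delta_f(A,B)}+\sqrt{\Delta_f(B,C)}\Big)^2 .\qquad∎$$

**4.2 Every Finite Metric Occurs.** Fix $\alpha\in(1/4,1)$ with

$$\frac{2^\alpha}{1-\alpha}+2(2^\alpha-1)\le2.\tag{4.11}$$

This is possible because the left side is less than $1.97$ at $\alpha=1/4$.

**Lemma 3** *Consider a tree with positive edge lengths $|e|$ and vertices $v_0,\dots,v_m$, where $m\ge1$. Let $r_i$ be the tree distance from $v_i$ to $\{v_0,\dots,v_{i-1}\}$. Then*
$$r_1^\alpha+\sum_{i\ge1}r_i^\alpha\le2\sum_e|e|^\alpha .$$

*Proof.* For $r>0$, the vertex $v_0$ and the vertices with $r_i>r$ are pairwise more than $r$ apart. Delete the edges of length at least $r/2$. A remaining component of total length $l$ is traversed by a closed walk of length $2l$, so it contains at most $1+2l/r$ of these vertices. Thus $\#\{i:r_i>r\}\le\sum_e\min(1,2|e|/r)$. Integrating against $\alpha r^{\alpha-1}dr$ gives

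$$\sum_{i\geq1}r_i^\alpha\le\frac{2^\alpha}{1-\alpha}\sum_e|e|^\alpha.\tag{4.12}$$

Now scale a longest edge to length 1, and let $S$ be the sum of $|e|^\alpha$ over the other edges. Remove that edge and apply (4.12) to the two subtrees, with their induced orders. This bounds all but two terms on the left side of the lemma by $2^\alpha S/(1-\alpha)$.

The two remaining terms are the extra $r_1^\alpha$ and the term of the first vertex in the subtree not containing $v_0$. Each is at most $\operatorname{diam}^\alpha$. For $t\le1$ we have $(1+t)^\alpha-1\le(2^\alpha-1)t^\alpha$, so concavity gives $\operatorname{diam}^\alpha\le1+(2^\alpha-1)S$. By (4.11), the total is at most $2+2S$. ∎

**Lemma 4** *For every metric $\delta$ on $V$ there is an admissible $f$ with $f(\{v,w\})=\delta(v,w)^\alpha$ and*
$$\tfrac12\delta(v,A)^\alpha\le f(A\cup\{v\})-f(A)\le\delta(v,A)^\alpha.\tag{4.13}$$

*Proof.* A *scheme* for $A$ is a finite weighted tree whose vertices are the elements of $A$ and an ordered list of auxiliary vertices $w_1,w_2,\dots$. Its path metric $d_{\rm tr}$ must dominate $\delta$ on $A$. Its value is

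$$\sum_e|e|^\alpha-\tfrac12\sum_id_{\rm tr}\big(w_i,\,A\cup\{w_1,\dots,w_{i-1}\}\big)^\alpha .$$

Let $f(A)$ be the infimum of the values. By Lemma 3, a scheme for a singleton has value at least 0, and a scheme for $\{v,w\}$ has value at least $\delta(v,w)^\alpha$. The schemes without auxiliary vertices attain these bounds.

Let $v\notin A$. Given a scheme for $A$, attach $v$ as a leaf to its nearest point of $A$, by an edge of length $\delta(v,A)$. The subtracted terms do not change, which gives the upper bound in (4.13). Given a scheme for $A\cup\{v\}$, declare $v$ to be the first auxiliary vertex. This gives the lower bound.

To check (4.10), assume $c\le a$. Add the elements of $C\setminus B$ one at a time to both $B$ and $A$. By (4.13), each increment on the larger set is at most twice the increment on the smaller one. Hence $f(A\cup C)-f(A)\le2c\le c+\sqrt{ac}$. ∎

**Theorem 6** *Let $(V,\delta)$ be a finite metric space whose largest distance is $R$ times its smallest nonzero distance. There are a $C^\infty$ metric generator $\phi$ of Legendre type, in dimension at most $4R^{1/4}+2$, and points $x_v$ of its open domain such that*
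$$\Delta_\phi(x_v,x_w)=\delta(v,w)^{1/4}\qquad\text{for all }v,w\in V .$$

*Proof.* Since $4\alpha>1$, the metric $\delta^{1/(4\alpha)}$ has strict triangle inequalities. So every symmetric matrix $D$ with zero diagonal that is close to $\delta^{1/4}$ is the $\alpha$th power of a metric. Put $k=\lfloor2R^{1/4}\rfloor+1$. Choose finitely many such matrices $D_i$ whose convex hull contains $\delta^{1/4}$ in its interior. Take them close enough that $\max D_i\le\frac k2\min D_i$, with the minimum over distinct pairs.

Lemma 4 gives an admissible $f_i$ equal to $D_i$ on pairs. Replace it by $\min(f_i,\max D_i)$. This preserves (4.10): if $A$ or $C$ reaches the cap, the left side equals $a$ or $c$, and otherwise the right side is unchanged. By (4.13), all sets of more than $k$ elements reach the cap.

Lemma 2 and Theorem 5 now give generators $\phi_i$ on one common polytope. For small $\varepsilon$ and a common large $T$, the matrix $\Delta_{\phi_i}(x_v(T),x_w(T))/T$ is as close to $D_i$ as we wish. So some convex combination of these matrices equals $\delta^{1/4}$. Let $\phi$ be the same combination of the functions $\phi_i/T$. It is strictly convex and tends to infinity at the boundary, and it is a metric generator by Minkowski's inequality. ∎

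The theorem realizes $\rho=\delta^{1/8}$. Some such power is necessary.

**Example 1** The 4-cycle is not a JB metric in any dimension. Suppose that $\rho(x_i,x_{i+1})=1$ and $\rho(x_i,x_{i+2})=2$, with indices modulo 4. Put $m_i=(x_i+x_{i+1})/2$ and $w_i=(x_{i-1}+x_{i+1})/2$. Compute the information of the weights $(\frac14,\frac12,\frac14)$ on $x_{i-1},x_i,x_{i+1}$ in two ways by (2.1). This gives $\Delta_\phi(m_{i-1},m_i)=1+\Delta_\phi(x_i,w_i)$. Since $w_i=w_{i+2}$, the triangle inequality yields $\sum_i\Delta_\phi(m_{i-1},m_i)\ge8$. But the triangle inequality through $x_i$ and the strict form of (2.2) show that this sum is less than 8.

**4.3 Lower Bounds.** The exponent $p$ of Theorem 2 also arises from (4.10).

**Lemma 5** *Let $g$ be nondecreasing and zero on singletons. Suppose that $g(A\cup C)+g(B)\le g(A)+g(C)$ whenever $\emptyset\ne B\subseteq A\cap C$. Then $g^p$ is admissible.*

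*Proof.* We use the inequality

$$(s+t)^p\le s^p+t^p+(st)^{p/2},\tag{4.14}$$

a special case of one due to Woodall [18]. For completeness, it says that $w(u)=1+2\cosh pu-(2\cosh u)^p$ is nonnegative for $u\geq0$. We have $w(0)=w'(0)=0$ and $w(\infty)=1$. The function

$$q=w''-p^2w=4p(p-1)(2\cosh u)^{p-2}-p^2$$

decreases from $p(2p-3)>0$. While $q\ge0$, we have $w(u)=\frac1p\int_0^u\sinh(p(u-v))\,q(v)\,dv\ge0$. Afterwards $w''<p^2w$ rules out a negative minimum. This proves (4.14).

Put $b=g(B)$, $s=g(A)-b$ and $t=g(C)-b$. For $f=g^p$,

$$f(A\cup C)-f(B)-a-c\le\int_0^s\!\!\int_0^tp(p-1)(b+y+z)^{p-2}\,dz\,dy\le(s+t)^p-s^p-t^p .$$

Since $a\ge s^p$ and $c\ge t^p$, (4.14) completes the proof. ∎

**Theorem 7** *(i) For each $k$ there are a smooth metric generator of Legendre type in dimension at most $2k$ and a set $X$ of $2^{O(k)}$ points with the following property. For $0<\theta\le1$, every squared kernel distance $D\le\Delta_\phi^\theta$ on $X$ satisfies*
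$$\sum_{x,y}\Delta_\phi(x,y)^\theta\ge\frac{k^{p\theta}}{32}\sum_{x,y}D(x,y).$$
*(ii) The factor $36(d+2)^p$ in Theorem 2 cannot be replaced by any number less than $d^p$.*

*Proof.* (i) The construction of [13] gives a 6-regular graph on $n$ vertices, $2\cdot6^k\le n\le2^{O(k)}$, with girth above $2k$ and second eigenvalue at most $2\sqrt5$. Let $g(A)$ be the least number of edges in a tree of the graph containing $A$, capped at $k$. Then $g(A)=k$ whenever $|A|>k$.

The inequality required by Lemma 5 is immediate if $g(A)$ or $g(C)$ equals $k$. Otherwise, minimal trees for $A$ and $C$ meet and have fewer than $2k$ edges in total, so their union is a tree. Their intersection is then a tree containing $B$, and counting edges gives the inequality.

Apply Lemma 2 and Theorem 5 to $g^p$, and divide the generator by $T$. We obtain $\Delta_\phi\le2$ on edges, and $\Delta_\phi\ge k^p/2$ on pairs at graph distance at least $k$. The latter make up at least half of all ordered pairs, so the mean of $\Delta_\phi^\theta$ is at least $k^{p\theta}/4$. By the spectral gap, the mean of $D$ over all pairs is at most $(1-\sqrt5/3)^{-1}<4$ times its mean over edges. It is therefore at most 8.

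(ii) Take $|V|=d+1$ and $g(A)=|A|-1$, and apply Lemmas 5 and 2 with $k=d+1$. The polytope is a $d$-simplex, with $\Delta_f(v,w)=1$ and $\Delta_f(v,P)=d^p/2$. The point $x_P(T)$ is the mean of the points $x_v(T)$. Apply Theorem 5 and (2.2), and let $T\to\infty$ and then $\varepsilon\to0$. ∎

## 5 Clustering with the Original Divergence

Theorem 2 transfers guarantees from the JB metric back to the asymmetric divergence. The Bregman $k$-center problem asks for centers minimizing $\max_{x\in X}\min_hd_\phi(x,c_h)$. Let $R^*$ be the optimal value.

**Algorithm 1.** Choose $k$ seeds by farthest-first traversal [9] in the metric $\rho$, and assign each point to its nearest seed. In each cluster, maximize the concave function $I(\mu)$ over probability vectors and output the center $\bar\mu$.

**Corollary 1** *For every metric generator in dimension $d$, Algorithm 1 has cost at most $144(d+2)^pR^*$.*

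*Proof.* For every $c$ we have $\Delta_\phi(x,y)\le\frac12d_\phi(x,c)+\frac12d_\phi(y,c)$ [1, Lemma 7]. So among any $k+1$ data points, two satisfy $\Delta_\phi\le R^*$. Hence every point is within distance $\sqrt{R^*}$ of a seed, and $\Delta_\phi\le4R^*$ inside each cluster. The derivative of $I$ at $\mu$ in the direction $\delta_x-\mu$ is $d_\phi(x,\bar\mu)-I(\mu)$, which is nonpositive at a maximizer. Theorem 2 bounds $I(\mu)$. ∎

For the KL divergence, Chaudhuri and McGregor [8] obtain logarithmic factors by a similar passage to a metric. Corollary 1 covers all metric generators at once.

## 6 Conclusion

The identification of JB metrics with kernel distances in [1] survives in approximate form, at a cost polynomial in the dimension. Without a bound on the dimension, a fixed power of every finite metric is a JB metric.

Several questions remain open. We do not know whether Theorem 3(ii) holds with $\theta=1$, or without the factor $16^{\log^*n}$. The best exponent in Theorem 4 lies between $p$ and $p+2$, and we do not claim that the exponent in Theorem 6 is optimal. Finally, our kernels depend on the data set, and we have not given an efficient way to compute them.
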